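\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\Duel}{\textsc{Duel}}
\newcommand{\Audit}{\textsc{Audit}}

\begin{document}

\title{The Price of Learning Relevance in High-Dimensional Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many decision problems, contexts and actions have many dimensions, but only a few of them affect the reward. We study a Lipschitz contextual bandit with a continuum of arms, where the reward depends on $k$ of the $d_a$ arm dimensions and on $s$ of the $d_x$ context dimensions, and the latter may change from arm to arm. For this problem, Tur\u{g}ay, Bulucu and Tekin proved a regret bound of order $T^{1-1/(2+2s+k)}$, with a coefficient polynomial in $d_x$ and $d_a$, and asked whether the gap to the lower bound $T^{1-1/(2+s+k)}$ can be closed. We close this gap, and we also find the minimax regret when $d_x$ is large. For any fixed context sequence and independent noise, our algorithm has $\tilde O(T^{1-1/(2+\max\{s+k,\,s/2+2k\})})$ regret, with polylogarithmic dependence on $d_x$ and no dependence on $d_a$. We prove a matching lower bound for $d_x\ge s\lceil\sqrt T\rceil$. Hence, learning relevance in high dimensions costs only logarithmic factors if and only if $s\ge 2k$. For $s=1$, our bounds match up to logarithmic factors for every $d_x$.
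\end{abstract}

\begin{IEEEkeywords}
Contextual multi-armed bandit, relevance learning, sparsity, minimax regret, selective sampling.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{utomated} decision systems often record much more than they need. A system that selects drug doses may have thousands of measurements for each patient, although the response to a given treatment is governed by a handful of them. Moreover, different treatments may be governed by different measurements. Such a system has to find out what matters while it acts, and it is natural to ask how much reward this costs.

Tur\u{g}ay, Bulucu and Tekin \cite{turgay} formalized the question as a contextual multi-armed bandit (CMAB) with contexts in $[0,1]^{d_x}$ and arms in $[0,1]^{d_a}$. The expected reward is Lipschitz. It depends on at most $k$ arm dimensions and, for each arm, on at most $s$ context dimensions. Their main theorem states that the algorithm CMAB-RL has $\tilde O(T^{1-1/(2+2s+k)})$ regret in $T$ rounds for fixed $d_x$ and $d_a$, with a leading coefficient proportional to $\binom{d_x}{2s}^{1/2}\binom{d_a}{k}^{1/2}$. Even a learner that knows the relevant dimensions needs the exponent $1-1/(2+s+k)$, and closing the gap between the two exponents is left open in \cite{turgay}. The coefficient raises a second question, since it makes the bound vacuous once $d_x$ is a small power of $T$.

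In this paper, we answer both questions with an algorithm called CMAB with Relevance Auditing (CMAB-RA). For fixed $d_x$, it attains the exponent $1-1/(2+s+k)$ under the assumptions of \cite{turgay}. When the noise is independent across rounds, it attains
\[
\tilde O\big(T^{1-1/(2+\max\{s+k,\;s/2+2k\})}\big)
\]
with only polylogarithmic dependence on $d_x$. We show that this exponent is optimal when $d_x$ is large. The second result and its lower bound are our main contributions.

The term $s/2$ has a simple source. A candidate set of $s$ dimensions divides the contexts into $n=m^s$ cells of side $1/m$. Estimating a function on these cells takes a number of samples proportional to $n$, whereas detecting that it is nonzero takes a number proportional to $\sqrt n$. The difficulty is that, with arbitrary contexts and a nonzero discretization error, many irrelevant sets of dimensions can also show a signal. CMAB-RA handles this with two methods. The first one takes pairs of rounds that share a cell for many candidates and samples them together, so that one batch of samples serves all of these candidates. The second one applies to the remaining pairs. They define a matrix with small entries, and a spectral decomposition of this matrix splits each cell average into a part that is cheap to estimate and a part that is small for most candidates.

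Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:alg} describes CMAB-RA. Section~\ref{sec:regret} states and proves the upper and lower bounds, Section~\ref{sec:examples} evaluates them in special cases, and Section~\ref{sec:conclusion} concludes. The appendix lists the concentration inequalities that we use.

\section{Related Work}\label{sec:related}

We first compare regret bounds, and then identify the earlier techniques on which we build.

\begin{table}[t]
\caption{Regret bounds of the form $T^{1-1/(2+D)}$ when the relevant context dimensions vary with the arm.}
\label{table:related}
\centering
\begin{tabular}{lll}
\toprule
Result & $D$ & Dependence on $d_x$\\
\midrule
Lipschitz CMAB \cite{lu,slivkins} & $d_x+d_a$ & in the exponent\\
CMAB-RL \cite{turgay} & $2s+k$ & polynomial\\
Exp4 \cite{exp4} or SquareCB \cite{squarecb} on a cover & $s+2k$ & logarithmic\\
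Theorem~\ref{thm:fixed} & $s+k$ (optimal) & polynomial\\
Theorem~\ref{thm:main} & $\max\{s+k,\,s/2+2k\}$ & polylogarithmic\\
Theorem~\ref{thm:lower} (lower bound) & $\max\{s+k,\,s/2+2k\}$ & holds for $d_x\ge s\lceil\sqrt T\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work in CMAB}

Without sparsity, the optimal exponent is $1-1/(2+d_x+d_a)$ \cite{lu,slivkins}. Arm-dependent relevance was studied for finitely many arms in \cite{releaf} and for a continuum of arms in \cite{turgay}, which is the work closest to ours. If all arms share the same relevant context dimensions, Exp4 attains the exponent $1-1/(2+s+k)$ with logarithmic dependence on $d_x$ \cite[Appendix C]{turgay}.

General-purpose methods \cite{exp4,squarecb} also apply to arm-dependent relevance. With about $m^k$ discretized arms, the reward class has a cover of log-cardinality $\tilde O(m^{k+s})$. These methods then give $\tilde O(T/m+\sqrt{Tm^{2k+s}})$ regret, which is the third row of Table~\ref{table:related}. The second and third rows are the best earlier bounds that we know. For all $s,k\ge1$, Theorem~\ref{thm:fixed} improves the exponent of both, and Theorem~\ref{thm:main} improves the third while keeping the dependence on $d_x$ polylogarithmic.

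Other forms of low-dimensional structure have also been considered. BV-LASSO \cite{bvlasso} matches the rate of a learner that knows the relevant dimensions. It assumes i.i.d.\ contexts, fixed $d_x$, a relevant set common to all arms, and partial derivatives bounded away from zero. Sparse combinations of infinitely many features are studied in \cite{flynn}. Single-index and multi-index rewards are studied in \cite{macai,dey}, where the bounds depend polynomially on the ambient dimension. Sparse arms without contexts are treated in \cite{tyagi}.

\subsection{Related Work in Selective Prediction and Testing}

Our reduction from bandits to prediction combines the layers of SupLinRel \cite{auer} with the use of learners that may abstain (KWIK learners) in \cite{abernethy}. Drawing arms at random to cover an unknown set of dimensions is the idea behind random search \cite{bergstra}. The subroutine \Duel{} is a variant of the noisy union and meteorologist algorithms \cite{kwik,diuk}. Thus, Theorem~\ref{thm:fixed} is obtained by assembling known tools.

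The trade-off between queries and mistakes has been studied in \cite{apple,sayedi,sekhari}. The subroutine \Audit{} uses halving and weight doubling in the manner of \cite{littlestone}. The $\sqrt n$ cost of detection and the $\chi^2$ calculation for mixtures are classical \cite{ingster}. Fast estimation of quadratic functionals \cite{kong} was used for model selection in linear CMAB with i.i.d.\ contexts in \cite{modelsel}. To our knowledge, the audit sets, the spectral splitting that they permit, and the lower bound against adaptive sampling are new.

\section{Problem Formulation}\label{sec:problem}

In round $t\in\{1,\dots,T\}$, where $T\ge2$, the learner sees a context $x(t)\in[0,1]^{d_x}$, plays an arm $a(t)\in[0,1]^{d_a}$, and receives $\mu_{a(t)}(x(t))+\kappa(t)$. Given the past, $x(t)$, $a(t)$ and the learner's internal randomness, the noise $\kappa(t)$ is $1$-sub-Gaussian. The learner knows $T$, a constant $L>0$, and integers $1\le s\le d_x$ and $1\le k\le d_a$. These integers are denoted by $\overline d_x$ and $\overline d_a$ in \cite{turgay}.

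\begin{assumption}\label{as:lip}
There is an unknown set $\bs c$ of at most $k$ arm dimensions and, for each arm $a$, an unknown set $\bs c_a$ of at most $s$ context dimensions, such that for all $a,a',x,x'$,
\[
|\mu_a(x)-\mu_{a'}(x')|\le L\big(\|x_{\bs c_a}-x'_{\bs c_a}\|+\|a_{\bs c}-a'_{\bs c}\|\big).
\]
\end{assumption}

Here $\|\cdot\|$ is the Euclidean norm. By enlarging the sets, we take $|\bs c|=k$ and $|\bs c_a|=s$. We normalize the expected rewards to lie in $[0,1]$.\footnote{By Assumption~\ref{as:lip}, dividing the rewards by $\max\{1,L(\sqrt s+\sqrt k)\}$ places their means in an interval of length one. The algorithm of Theorem~\ref{thm:fixed} uses only differences of rewards, so it does not need the location of this interval.} The regret is
\[
\Reg(T):=\sum_{t=1}^T\Big(\max_a\mu_a(x(t))-\mu_{a(t)}(x(t))\Big).
\]
Some of our results use one more assumption.

\begin{assumption}\label{as:ind}
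The context sequence is arbitrary but fixed in advance, and the conditional law of $\kappa(t)$ depends only on $(x(t),a(t))$.
\end{assumption}

The first part is also assumed in \cite[Theorem 1]{turgay}. The second part is additional, and says that rewards are independent draws from fixed distributions. Let $\Reg^*(T)$ be the minimax expected regret under both assumptions, and let
\[
M:=\binom{d_x}{s},\qquad M_0:=\lfloor d_x/s\rfloor .
\]
Constants in $O(\cdot)$ depend only on $s,k,L$. The symbols $\tilde O$ and $\tilde\Theta$ also hide fixed powers of $\log(d_xT)$, and hide no dependence on $d_a$. We write $\ind(\cdot)$ for the indicator function.

\section{The Learning Algorithm}\label{sec:alg}

CMAB-RA is given in Algorithm~\ref{alg:main}. It runs many copies of a subroutine for a prediction problem, which we define first. Throughout, $\Lambda:=\lceil C_0\log(MT)\rceil$, where $C_0$ is a sufficiently large constant depending on $s,k,L$.

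\subsection{Reduction to Selective Regression}

In \emph{selective regression with accuracy $\epsilon$}, there are $M$ known partitions of the context set, each with $n$ cells. At most $T$ contexts arrive, one per \emph{step}. Step $t$ has a mean $g_t\in[0,1]$ and a label $Y_t=g_t+\xi_t$, where $\xi_t$ is conditionally $1$-sub-Gaussian. For one unknown partition $v^*$, we have $|g_t-g_{t'}|\le\epsilon$ whenever $t$ and $t'$ fall in the same cell of $v^*$. In each step, the subroutine either \emph{queries} and sees $Y_t$, or predicts $g_t$ and sees nothing. A prediction with error above $65\epsilon$ is a \emph{mistake}. The \emph{cost} is the number of queries plus the number of mistakes.

CMAB-RA takes a resolution $\gamma=2^{-l^*}$ with $l^*\ge1$, and sets
\[
m:=\lceil L\sqrt{s+k}/\gamma\rceil,\qquad n:=m^s,\qquad K:=\lceil m^k\log(2Tm^k)\rceil .
\]
Each set of $s$ context dimensions defines a partition with $n$ cells, obtained by cutting each of these dimensions into $m$ equal intervals. The rewards of any fixed arm then form a selective regression problem for every accuracy $\epsilon\ge\gamma$.

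\begin{algorithm}[ht]
\caption{CMAB-RA}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw a set $\mathcal Y$ of $K$ independent uniform arms, and order it
\STATE For each $l\le l^*$ and $y\in\mathcal Y$, create a copy $(l,y)$ of the subroutine with accuracy $\gamma_l:=2^{-l}$
\FOR{each round}
\STATE Observe the context and set $\mathcal Y_1=\mathcal Y$
\FOR{$l=1,\dots,l^*$}
\FOR{$y\in\mathcal Y_l$, in order}
\STATE Give the context to copy $(l,y)$
\STATE If it queries, play $y$, give it the reward, and end the round; otherwise record its prediction $f_{l,y}$
\ENDFOR
\STATE $\mathcal Y_{l+1}=\{y\in\mathcal Y_l: f_{l,y}\ge\max_{y'\in\mathcal Y_l}f_{l,y'}-130\gamma_l\}$
\ENDFOR
\STATE Play any arm of $\mathcal Y_{l^*+1}$ and discard the reward
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both subroutines below use $b:=\Lambda/\epsilon^2$ and store up to $b$ labels for each cell of each partition. A partition $w$ is \emph{ready} in step $t$ if its current cell holds $b$ labels. In that case, $\hat g_{w,t}$ denotes their average. A \emph{filling query} stores the label in the current cell of every surviving partition that is not ready. If no partition survives, the subroutine acts arbitrarily.

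\subsection{The Subroutine \Duel}

All partitions start with score zero. If some surviving partition is not ready, \Duel{} makes a filling query. Otherwise, let $w$ and $w'$ be survivors with the largest and smallest estimates. If $\hat g_{w,t}-\hat g_{w',t}\le7\epsilon$, it predicts $\hat g_{w,t}$. If not, it queries, adds $\hat g_{w,t}-Y_t-3\epsilon$ to the score of $w$, and adds $Y_t-\hat g_{w',t}-3\epsilon$ to the score of $w'$. A partition is deleted when its score exceeds $\Lambda/\epsilon$.

\subsection{The Subroutine \Audit}

\Audit{} has a parameter $q\in(0,1]$. Copy $(l,y)$ uses $q=\gamma/(K\gamma_l)$. Define
\[
\theta:=\frac{q\epsilon^2\max\{q,1/M\}}{\Lambda^3},\qquad
p:=\sqrt{\frac{\theta}{nb}},\qquad
E:=\epsilon^2qT+n+\frac{\sqrt n}{q},\qquad
\Psi_0:=\frac{\Lambda^6E}{\epsilon^2}.
\]
The subroutine runs in epochs. An epoch starts with the set $V$ of surviving partitions and with no stored data. During the epoch, partitions get \emph{marked}. The epoch ends after the first step at which at least $|V|/7$ partitions are marked, and these are then deleted. Each epoch has a predictor and a monitor.

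The \emph{predictor} makes a filling query if more than half of $V$ is not ready. Otherwise, it clips the estimates of the ready partitions to $[0,1]$ and computes a median $f_t$ of them. Let $V_t^{+}$ and $V_t^{-}$ be the sets of ready partitions whose clipped estimates are at most $f_t$ and at least $f_t$, respectively. Both have at least $|V|/4$ elements.

The \emph{monitor} sees only the steps in which the predictor computes $f_t$. From now on, we number these steps $1,2,\dots$ within the epoch. If the monitor does not query, \Audit{} predicts $f_t$. The monitor's labels are never given to the predictor. We write $h_t:=g_t-f_t$ for the prediction error and $W_t:=Y_t-f_t=h_t+\xi_t$ for its noisy version.

Let $J:=\log_2(1/\epsilon)$ and $\epsilon_j:=2^j\epsilon$. A \emph{view} is a pair $u=(v,j)$ with $v\in V$ and $0\le j\le J$. Two steps are in the same \emph{piece} of $u$ if they have the same cell of $v$ and the same value of $\lfloor f_t/\epsilon_j\rfloor$. They are in the same \emph{group} of $u$ if they have the same cell and these values agree modulo $192$. Thus, a view has at most $192n$ groups. Let $P_u(t)$ be the piece of $t$, and let $r_u(t)$ be the number of steps $t'\le t$ in the group of $t$. Pieces of different views are treated as different objects.

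Each view has a weight, whose value at the start of step $t$ is $\pi_t(u)$. The weights are initially equal and sum to one. They never decrease, and their sum never exceeds two. Let
\[
\omega_t:=\sum_u\frac{\pi_t(u)}{r_u(t)},\qquad D_t:=\min\{1,q+b\omega_t\}.
\]
An \emph{interval} means a dyadic subinterval $I$ of $I_0:=\{1,\dots,2^{\lceil\log_2T\rceil}\}$. Let $\pi^I$ be the weights at the first step of $I$. For $t\in I$, define $\omega_t^I$ and $D_t^I$ as above, with $\pi^I$ in place of $\pi_t$. Then $\omega_t^I\le\omega_t$ and $D_t^I\le D_t$.

To \emph{test} a set $S$ of queried steps, the monitor considers each $w\in V$ and each sign $\sigma$. It forms $S_w:=\{t\in S:w\in V_t^\sigma\}$ and marks $w$ if
\begin{equation}\label{eq:test}
\sum_{t\in S_w}(\sigma W_t-2\epsilon)>\sqrt{\Lambda|S_w|}.
\end{equation}
The monitor has three components, which use independent coins. It queries whenever one of them asks for the label.

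\subsubsection{Background sampling}
Step $t$ is picked and queried with probability $D_t$. After each step, and for each piece, the monitor tests the set of steps of that piece picked so far.

\subsubsection{Audits}
For every interval $I$ and every $t\in I$, an \emph{audit set} $S_t^I$ is built online, starting from the empty set. A later step $t'\in I$ is added to it if, for the current content of $S^I_t$,
\begin{equation}\label{eq:audit}
\sum_u\frac{\pi^I(u)}{r_u(t)}\,\ind\big(t'\in P_u(t),\ |S_t^I\cap P_u(t)|<b\big)\ge\theta .
\end{equation}
We say that $t$ is \emph{covered} for $(I,u)$ once $|S_t^I\cap P_u(t)|\ge b$. Step $t$ is \emph{eligible} in $I$ if $\omega_t^I\le pn$. Each eligible step becomes a \emph{seed} of $I$ with probability $p$. If $t$ is a seed, all steps of $S_t^I$ are queried, and the current sets $S_t^I\cap P_u(t)$ are tested after each step, for all $u$. Audit sets and covering are defined for all steps, whether or not they are seeds.

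\subsubsection{Inspections}
This component is used only if $M>1/q$. In each step, it draws independent Bernoulli$(q)$ variables $\chi_t^{1},\dots,\chi_t^{2\Lambda}$ and queries if any of them is one. It therefore knows $X_t^i:=\chi_t^iW_t/q$. When an interval $I$ is completed, it performs four operations on vectors indexed by $I$.

\emph{Trimming.} Call $\{t\in I:2^{-i-1}<D_t^I\le2^{-i}\}$ \emph{class $i$}. For a piece $P$ of a view $u$, let $P'$ be the set of steps of $P\cap I$ that are not covered for $(I,u)$. Discard each $t'\in P'$ that belongs to $S_t^I$ for more than $2b$ steps $t\in P'$. Among the remaining steps, keep those of a most frequent class, and call the result the \emph{core} $P^\circ$. Pieces with empty cores are ignored below. Let $\ell_P$ be the size of the group of $P$, counted from step $1$ to the end of $I$, and put
\[
z_P:=\mathbf 1_{P^\circ}/\sqrt{\ell_P},\qquad \nu_P:=|P^\circ|^2/\ell_P,\qquad \pi_P:=\pi^I(u).
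\]

\emph{Splitting.} For each class $i$, let $\lambda:=6\cdot2^{-i}$, and let $\mathcal C$ consist of the pieces, from all views, whose cores lie in this class. Let $\Pi$ be the orthogonal projection onto the eigenspaces of
\[
Q:=\sum_{P\in\mathcal C}\pi_Pz_Pz_P^\top
\]
with eigenvalues at least $\lambda$. For every $P\in\mathcal C$ with $\|\Pi z_P\|^2\le2\theta\nu_P/q$, set $a_P:=\Pi z_P$ and $e_P:=z_P-a_P$, and remove $P$ from $\mathcal C$. Recompute $Q$ and $\Pi$, and repeat until $\mathcal C$ is empty.

\emph{Promotion.} For each view $u$, let $A_u:=\sum_{P\text{ of }u}e_Pe_P^\top$. Let $\hat Z_u$ be the median over $i\le\Lambda$ of $\sum_{t\ne t'}(A_u)_{tt'}X_t^iX_{t'}^i$. If $\hat Z_u\ge\Lambda^5E$, we say that $I$ \emph{promotes} $u$. The weight of $u$ is then raised to the larger of its current value and $2\pi^I(u)$. The raise is skipped if it would bring the total weight above two.

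\emph{Verification.} Let $\hat\alpha_P$ be the median over $i\le\Lambda$ of $\langle a_P,X^i\rangle/\sqrt{\nu_P}$. For each view $u=(v,j)$ and sign $\sigma$, put
\[
\mathcal G:=\{P\text{ of }u:\sigma\hat\alpha_P\ge60\epsilon_j\},\qquad
\psi:=\sum_{P\in\mathcal G}\sqrt{\nu_P}\,z_P,\qquad
\Psi:=\sum_t\psi_t=\sum_{P\in\mathcal G}\nu_P .
\]
Let $\psi^w_t:=\psi_t\ind(w\in V_t^\sigma)$. If $\Psi\ge\Psi_0$, mark each $w$ for which the median over $i>\Lambda$ of $\sigma\langle\psi^w,X^i\rangle$ exceeds $3\epsilon\Psi$.

\section{Regret Analysis}\label{sec:regret}

\subsection{The Main Results}

The first theorem closes the gap left in \cite{turgay}.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{as:lip}, CMAB-RA with \Duel{} and a suitable $\gamma$ satisfies, with probability at least $1-1/T$,
\[
\Reg(T)=O\big(M^{1/(2+s+k)}\,T^{1-1/(2+s+k)}\log^2(MT)\big).
\]
This holds even if the contexts are chosen adaptively.
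\end{theorem}

To describe the dependence on $d_x$, define $\varepsilon(T,M):=\max\{\varepsilon_0,\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}\}$, where
\[
\varepsilon_0:=T^{-\frac1{2+s+k}},\qquad
\varepsilon_1:=\Big(\frac MT\Big)^{\frac1{2+s+k}},\qquad
\varepsilon_2:=\Big(\frac M{T^2}\Big)^{\frac1{4+s+3k}},\qquad
\varepsilon_3:=T^{-\frac1{2+s/2+2k}}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip} and~\ref{as:ind}, CMAB-RA with a suitable subroutine and $\gamma$ satisfies $\Reg(T)=\tilde O(T\varepsilon(T,M))$ with probability at least $1-1/T$. In particular, for all $d_x$ and $d_a$,
\[
\Reg(T)=\tilde O\big(T^{1-1/(2+\max\{s+k,\;s/2+2k\})}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are $c_0>0$ and $T_0$, depending only on $s,k,L$, such that for all $T\ge T_0$, $d_x\ge s$ and $d_a\ge k$,
\[
\Reg^*(T)\ge c_0\,T\varepsilon(T,M_0)/\log^2T .
\]
If, in addition, $k>s$ and $T\ge M^{(2+2k)/(k-s)}$, then $\Reg^*(T)\ge c_0\,T(M/T)^{1/(2+s+k)}/\log^2T$. Both bounds already hold for i.i.d.\ contexts, Gaussian noise and known $\bs c$.
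\end{theorem}

\begin{corollary}\label{cor}
The minimax regret is determined up to logarithmic factors in the following cases.
\begin{enumerate}
\item[(i)] If $d_x$ is fixed, or if $s\ge2k$ and $d_x$ is arbitrary, it is $\tilde\Theta(T^{1-1/(2+s+k)})$.
\item[(ii)] If $d_x\ge s\lceil\sqrt T\rceil$, it is $\tilde\Theta(T^{1-1/(2+\max\{s+k,\,s/2+2k\})})$.
\item[(iii)] If $s=1$, it is $\tilde\Theta(T\varepsilon(T,d_x))$ for every $d_x$.
\item[(iv)] If $k>s$ and $T\ge M^{(2+2k)/(k-s)}$, it is $\tilde\Theta(T(M/T)^{1/(2+s+k)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\Reg(T)\le T$, the upper bounds also hold in expectation. For (i), note that $\varepsilon_1=O(\varepsilon_0)$ for fixed $d_x$, and $\varepsilon_3\le\varepsilon_0$ for $s\ge2k$. For (ii), $\varepsilon_3\le\min\{\varepsilon_1,\varepsilon_2\}$ whenever the second argument of $\varepsilon$ is at least $\varepsilon_3^{-k}$, and $M\ge M_0\ge\sqrt T\ge\varepsilon_3^{-k}$. For (iii), $M=M_0=d_x$. Part (iv) follows from Theorems~\ref{thm:fixed} and~\ref{thm:lower}.
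\end{proof}

\begin{remark}
When $s<2k$ and $d_x$ is a large power of $T$, part (ii) shows that arm-dependent relevance is polynomially harder than relevance shared by all arms. CMAB-RA runs in time polynomial in $T$, $M$, $d_x$ and $d_a$. The logarithmic powers in Theorem~\ref{thm:main} are large, and we have not optimized them.
\end{remark}

The proof of Theorem~\ref{thm:main} goes as follows. The regret is bounded by the costs of the subroutines (Lemma~\ref{lem:reduction}). Every mistake lies in a piece of $v^*$ on which the error is large and has constant sign (Lemma~\ref{lem:critical}). If many such steps are covered, an audit ends the epoch (Lemma~\ref{lem:tests}). The uncovered steps allow the splitting (Lemma~\ref{lem:split}). An interval with many uncovered mistakes then either ends the epoch or promotes a view of $v^*$ (Lemma~\ref{lem:inspect}). Finally, the splitting keeps the total promoted weight small, so each view is promoted only a polylogarithmic number of times (Lemma~\ref{lem:bad}).

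In the upper bounds, $n$, $K$, $1/\epsilon$ and $1/q$ are all at most $T^{O(1)}$. We write ``w.h.p.'' for an event that fails with probability at most $(MT)^{O(1)}e^{-\Lambda/8}$. We use $(MT)^{O(1)}$ such events, so for large $C_0$ they all hold with probability at least $1-1/(2T)$. Within the proofs, constants in $O(\cdot)$ do not depend on $C_0$, and hence are dominated by $\Lambda$. The numbers of scales $j$, of classes, and of intervals containing a given step are all at most $\Lambda$. Facts (C1)--(C4) are in the appendix.

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{lemma}\label{lem:reduction}
With probability at least $1-1/(2T)$ over $\mathcal Y$,
\[
\Reg(T)\le261\gamma T+520\sum_{l\le l^*}\sum_{y\in\mathcal Y}\gamma_l\,\mathrm{cost}(l,y).
\]
\end{lemma}

\begin{proof}
Divide the dimensions in $\bs c$ into $m^k$ cubes of side $1/m$. Some cube is missed by $\mathcal Y$ with probability at most $m^ke^{-K/m^k}\le1/(2T)$. Otherwise, for every context, the best arm $y^*$ of $\mathcal Y$ is within $\gamma$ of optimal.

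Fix a round. Suppose that $y^*\in\mathcal Y_l$ and that layer $l$ has no query and no mistake. Then $y^*\in\mathcal Y_{l+1}$, and all arms of $\mathcal Y_{l+1}$ are within $260\gamma_l$ of $y^*$ in expected reward. Let $l$ be the first layer with a query or a mistake. The arm played belongs to $\mathcal Y_l$, so it loses at most $520\gamma_l$ against $y^*$; this is trivial for $l=1$. We charge the loss to that query or mistake. If there is no such layer, the loss is at most $260\gamma$.
\end{proof}

\begin{lemma}\label{lem:duel}
W.h.p., the cost of \Duel{} is at most $3Mnb$.
\end{lemma}

\begin{proof}
There are at most $Mnb$ filling queries. By (C1), w.h.p.\ $|\xi_t|\le\sqrt\Lambda$ for all queried steps, and $|\hat g_{v^*,t}-g_t|\le2\epsilon$ whenever $v^*$ is ready. By (C1) again, w.h.p.\ the score of $v^*$ after $i$ updates is at most $-i\epsilon+\sqrt{\Lambda i}\le\Lambda/(4\epsilon)$. Hence, $v^*$ survives, and every prediction has error at most $9\epsilon$.

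Each remaining query raises the sum of the scores by at least $\epsilon$. A single update is at most $1+2\sqrt\Lambda$, so no score ever exceeds $2\Lambda/\epsilon$. There are therefore at most $2Mb$ such queries.
\end{proof}

The theorem is trivial if $M>T$. Otherwise, choose $\gamma\in(\varepsilon_1/4,\varepsilon_1/2]$. The two lemmas give
\[
\Reg(T)=O(\gamma T+KMn\Lambda/\gamma)=O(\gamma T+\Lambda^2M\gamma^{-1-s-k})=O(\Lambda^2T\varepsilon_1).
\]
Neither lemma requires fixed contexts, which proves Theorem~\ref{thm:fixed}.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the independence structure. Give each predictor and each monitor, in every epoch of every copy, its own independent noise variable for each round. Let the observed reward use the variable of whichever one queried. By Assumption~\ref{as:ind}, this does not change the law of the interaction.

The input of a copy depends only on $\mathcal Y$, the contexts, and the copies that precede it in Algorithm~\ref{alg:main}. Fix a copy and an epoch with $v^*\in V$, and let its predictor and monitor continue to the end of the input, regardless of marks. The actual run agrees with this continuation until the epoch ends. Condition on $\mathcal Y$, the earlier copies, the earlier epochs and the predictor's noise. Then the monitor's steps and the quantities $f_t$, $h_t$ and $V_t^\pm$ are \emph{fixed}. The variables $\xi_t$, now defined for all of its steps, are independent of each other and of its coins.

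W.h.p., the estimates of $v^*$ have error at most $2\epsilon$, and $|\xi_t|\le\sqrt\Lambda$. Hence, we may assume that
\begin{equation}\label{eq:valid}
v^*\in V_t^\sigma\ \Longrightarrow\ \sigma h_t\le2\epsilon,\qquad\text{and}\qquad |W_t|\le2\sqrt\Lambda .
\end{equation}
For any nonnegative weights $\psi_t$ and any sign $\sigma$, we also have
\begin{equation}\label{eq:seventh}
\sum_t\psi_t\ind(w\in V_t^\sigma)\ge\frac18\sum_t\psi_t\qquad\text{for at least $|V|/7$ partitions $w$.}
\end{equation}
Indeed, the left side is at most $\sum_t\psi_t$, its average over $w$ is at least $\frac14\sum_t\psi_t$, and $\frac17+\frac67\cdot\frac18=\frac14$. We call a step $\tau$ \emph{live} if fewer than $|V|/7$ partitions are marked after all operations of step $\tau$.

For each visited cell $c$ of $v^*$, let $g_c$ be the mean of one of its steps. For $t$ in $c$, put
\[
\delta_j(t):=\lfloor f_t/\epsilon_j\rfloor-\lfloor g_c/\epsilon_j\rfloor .
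\]
A step is \emph{bad} if $|\delta_0(t)|\ge64$. A piece of the view $u_j:=(v^*,j)$ is \emph{critical} if $64\le|\delta_j|\le127$ on it.

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item[(a)] If $t$ is not bad, then $|h_t|\le65\epsilon$.
\item[(b)] On a critical piece of $u_j$, there is a sign $\sigma$ with $62\epsilon_j\le\sigma h_t\le129\epsilon_j$ for all its steps.
\item[(c)] Every bad step is in a critical piece. A cell of $v^*$ contains at most $128$ critical pieces of each $u_j$. The group of a critical piece contains only bad steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from $|f_t-g_c-\delta_j(t)\epsilon_j|<\epsilon_j$ and $|g_t-g_c|\le\epsilon$. For (c), note that $|\delta_j-2\delta_{j+1}|\le1$ and $|\delta_J|\le1$. For a bad step, the largest $j$ with $|\delta_j|\ge64$ therefore has $|\delta_j|\le127$. There are $128$ such values of $\delta_j$. Any integer congruent modulo $192$ to one of them has absolute value at least $64$. Finally, $|\delta_j|\ge64$ implies $|\delta_0|\ge64$.
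\end{proof}

The next lemma counts the queries.

\begin{lemma}\label{lem:queries}
We have $\sum_t\omega_t\le n\Lambda$. W.h.p., the epoch has $O(\Lambda qT+\Lambda nb+\Lambda^2/p)$ queries.
\end{lemma}

\begin{proof}
For each view, $\sum_t1/r_u(t)\le192n(1+\log T)$. Bounding each weight by its final value gives the first claim.

Each filling query stores more than $|V|/2$ labels, so there are at most $2nb$ of them. By (C2), w.h.p.\ background sampling and inspections use $O(\Lambda qT+\Lambda nb)$ queries.

Each addition to $S_t^I$ raises the quantity
\[
\sum_u\frac{\pi^I(u)}{r_u(t)}\min\{b,|S_t^I\cap P_u(t)|\}
\]
by at least $\theta$, and this quantity is at most $b\omega_t^I$. Thus, $|S_t^I|\le b\omega_t^I/\theta$. For an eligible step, this is at most $bpn/\theta=1/p$. Weights and audit sets do not depend on the seed coins. Given all other randomness, the variables $p|S_t^I|\ind(t\text{ is a seed of }I)$ are therefore independent and lie in $[0,1]$. Their means sum to at most $p^2(b/\theta)\Lambda\cdot n\Lambda=\Lambda^2$. By (C2), w.h.p.\ audits use at most $3\Lambda^2/p$ queries.
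\end{proof}

The next lemma describes what the tests guarantee while the epoch lasts.

\begin{lemma}\label{lem:tests}
W.h.p., no test \eqref{eq:test} marks $v^*$, and the following hold for every live step $\tau$.
\begin{enumerate}
\item[(a)] Every critical piece $P$ of $u_j$ satisfies $\sum_{t\in P,\,t\le\tau}D_t\le4\Lambda/\epsilon_j^2$.
\item[(b)] $\sum_{t\le\tau}D_th_t^2=O(\Lambda^2E)$.
\item[(c)] For all $I$ and $j$, at most $2\Lambda/p$ steps in critical pieces of $u_j$ are covered for $(I,u_j)$ by step $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Membership of a step in a tested set is decided before its label is seen. By (C1), w.h.p.\ $|\sum_{t\in S_w}\xi_t|\le\sqrt{\Lambda|S_w|}$ in every test. By \eqref{eq:valid}, $v^*$ is then never marked by a test.

Suppose that a tested set $S$ lies in a critical piece of $u_j$ and has at least $\Lambda/\epsilon_j^2$ elements. Take $\sigma$ from Lemma~\ref{lem:critical}(b). By \eqref{eq:seventh}, at least $|V|/7$ partitions have $|S_w|\ge\Lambda/(8\epsilon_j^2)$. For each of them, the left side of \eqref{eq:test} is at least $60\epsilon_j|S_w|-\sqrt{\Lambda|S_w|}>\sqrt{\Lambda|S_w|}$. So no such set is tested up to a live step.

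In particular, background sampling has picked fewer than $\Lambda/\epsilon_j^2$ steps of $P$. Since $\epsilon_j\le1$ for a critical piece, (C2) gives (a).

There are at most $n\Lambda$ critical pieces. By (a) and Lemma~\ref{lem:critical}(b), each contributes $O(\Lambda)$ to the sum in (b). The steps that are not bad contribute at most $65^2\epsilon^2\sum_tD_t=O(\epsilon^2qT+n\Lambda^2)$. This proves (b).

For (c), at most $\Lambda/p$ steps are ineligible, by Lemma~\ref{lem:queries}. Given $\pi^I$, the audit sets of $I$ are fixed. List the eligible steps in critical pieces of $u_j$ in the order in which they become covered. If the list has at least $\lceil\Lambda/p\rceil$ entries, then w.h.p.\ one of the first $\lceil\Lambda/p\rceil$ is a seed. When this seed becomes covered, a set of $b\ge\Lambda/\epsilon_j^2$ steps of a critical piece is tested. This can only happen after $\tau$.
\end{proof}

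We now turn to the inspections. The next lemma is deterministic, and it is the reason for rule \eqref{eq:audit}.

\begin{lemma}\label{lem:split}
For every completed interval $I$, we have $|P^\circ|\ge|P'|/(2\Lambda)$, and the splitting stops after at most $\Lambda$ iterations per class. Moreover, $\|A_u\|_{\mathrm{op}}\le\Lambda$ and $\tr A_u\le192n$ for every view $u$, and
\begin{equation}\label{eq:average}
\sum_u\pi^I(u)\,h^\top A_uh\le12\Lambda\sum_{t\in I}D_th_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $t\in P'$, the set $S_t^I$ contains fewer than $b$ steps of $P$. Hence, at most half of $P'$ is discarded. There are at most $\Lambda$ classes, which gives the first claim.

Fix a class and an iteration, and let $F:=\sum_{P\in\mathcal C}\pi_P\nu_P$. This is the sum of the entries of $Q$. Write $Q=Q_1+Q_2$, where $Q_1$ keeps the diagonal and the entries $(t,t')$ with $t'\in S_t^I$ or $t\in S_{t'}^I$. Both matrices are symmetric and have nonnegative entries.

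Consider row $t$ of $Q_1$. Each view has at most one core $P^\circ$ containing $t$. By the trimming, this core contributes to at most $1+(b-1)+2b=3b$ entries of the row. It also contributes to at most $|P^\circ|\le\ell_P$ entries. Each contribution is $\pi^I(u)/\ell_P\le\pi^I(u)/r_u(t)$. So the row sum is at most $\min\{2,3b\omega_t^I\}\le3D_t^I\le\lambda/2$, and $\|Q_1\|_{\mathrm{op}}\le\lambda/2$.

Next, let $t<t'$ with $t'\notin S_t^I$. If both steps are in one core of $u$, then $t$ is never covered for $(I,u)$. So $u$ was counted in \eqref{eq:audit} when $t'$ was rejected, and it follows that $(Q_2)_{tt'}<\theta$. Therefore, $\|Q_2\|_{\mathrm F}^2\le\theta F$.

By Weyl's inequality, if the $i$th largest eigenvalue $\lambda_i$ of $Q$ is at least $\lambda$, then that of $Q_2$ is at least $\lambda_i/2$. Since $\lambda\ge6q$, we obtain
\[
\sum_{P\in\mathcal C}\pi_P\|\Pi z_P\|^2=\sum_{\lambda_i\ge\lambda}\lambda_i\le\frac{4\|Q_2\|_{\mathrm F}^2}{\lambda}\le\frac{\theta F}{q}.
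\]
The pieces that stay in $\mathcal C$ thus carry at most half of $F$. Initially $F\le2T$, and $F\ge1/(M(J+1)T)$ while $\mathcal C$ is nonempty. So there are at most $\Lambda$ iterations.

The pieces removed in one iteration satisfy $\sum\pi_Pe_Pe_P^\top\preceq(\mathrm{Id}-\Pi)Q(\mathrm{Id}-\Pi)$. The last matrix is supported on the class and has norm at most $\lambda$. As $\lambda\le12D_t$ on the class, summing over iterations and classes gives \eqref{eq:average}.

Within one view, the vectors $z_P$ have disjoint supports and norms at most one. So each iteration adds to $A_u$ a matrix of norm at most one, supported on its class. This gives $\|A_u\|_{\mathrm{op}}\le\Lambda$. Finally, $\tr A_u\le\sum_{P\text{ of }u}\|z_P\|^2\le192n$, because each group contributes at most one to the sum.
\end{proof}

\begin{lemma}\label{lem:inspect}
Let $M>1/q$. W.h.p., no verification marks $v^*$, and the following hold for every completed interval $I$, where $Z_u:=h^\top A_uh$.
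\begin{enumerate}
\item[(a)] If $I$ promotes $u$, then $Z_u\ge\Lambda^5E/4$. Otherwise, $Z_u\le5\Lambda^5E$.
\item[(b)] If the last step of $I$ is live and $I$ does not promote $u_j$, then the critical pieces of $u_j$ satisfy $\sum_P\nu_P\le3\Psi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the labels and coins before $I$. The cores and the vectors $a_P,e_P$ are then fixed. By (C1), w.h.p.
\begin{equation}\label{eq:noise}
|\langle a_P,\xi\rangle|\le\sqrt\Lambda\|a_P\|,\qquad
|\langle e_P,\xi\rangle|\le\sqrt\Lambda\|e_P\|,\qquad
\Big|\sum_{t\in P^\circ}\ind(w\in V_t^\sigma)\xi_t\Big|\le\sqrt{\Lambda|P^\circ|}
\end{equation}
for all $P,w,\sigma$. Now also condition on the labels in $I$. The vectors $X^i$ are i.i.d., with independent coordinates of mean $W_t$ and variance at most $4\Lambda/q$.

\emph{Part (a).} Write $A=A_u$, let $A_0$ be its off-diagonal part, and let $\tilde Z:=W^\top AW$. By \eqref{eq:noise}, $|\tilde Z^{1/2}-Z_u^{1/2}|\le\sqrt{192\Lambda n}$. The mean of $(X^i)^\top A_0X^i$ differs from $\tilde Z$ by at most $4\Lambda\tr A$. Its variance is at most
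\[
\frac{16\Lambda}{q}\|A_0W\|^2+\frac{32\Lambda^2}{q^2}\|A\|_{\mathrm F}^2=O\Big(\frac{\Lambda^2\tilde Z}{q}+\frac{\Lambda^3n}{q^2}\Big).
\]
Here we used $\|A\|_{\mathrm F}^2\le192\Lambda n$ and $\|A_0W\|^2\le2\Lambda\tilde Z+8\Lambda\|A\|_{\mathrm F}^2$. By (C3) and the AM--GM inequality, w.h.p.\ $|\hat Z_u-\tilde Z|\le\tilde Z/2+O(\Lambda^2E)$. Hence, $\hat Z_u\le3Z_u+O(\Lambda^2E)$ and $Z_u\le4\hat Z_u+O(\Lambda^2E)$, which proves (a).

\emph{Accuracy of $\hat\alpha_P$.} By (C3) and \eqref{eq:noise}, w.h.p.
\[
\Big|\hat\alpha_P-\frac{\langle a_P,h\rangle}{\sqrt{\nu_P}}\Big|\le5\sqrt{\frac\Lambda q}\,\frac{\|a_P\|}{\sqrt{\nu_P}}\le\frac{5\sqrt{2\Lambda\theta}}{q}\le\epsilon,
\]
since $\theta=q^2\epsilon^2/\Lambda^3$. Let $\bar h_P=\langle z_P,h\rangle/\sqrt{\nu_P}$ be the average of $h$ on $P^\circ$, and let $\beta_P:=|\langle e_P,h\rangle|/\sqrt{\nu_P}$. Then
\begin{equation}\label{eq:alpha}
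|\hat\alpha_P-\bar h_P|\le\epsilon+\beta_P,\qquad \sum_{P\text{ of }u}\nu_P\beta_P^2=Z_u .
\end{equation}

\emph{Accuracy of the verification.} Condition also on $X^1,\dots,X^\Lambda$, which fixes $\psi$. By \eqref{eq:noise} and the Cauchy--Schwarz inequality,
\[
|\langle\psi^w,\xi\rangle|\le\sqrt\Lambda\sum_{P\in\mathcal G}\sqrt{\nu_P}\,\|z_P\|\le\sqrt{192\Lambda n\Psi}.
\]
Since $0\le\psi_t\le1$, the variance of $\langle\psi^w,X^i\rangle$ for $i>\Lambda$ is at most $4\Lambda\Psi/q$. By (C3), w.h.p.\ the median is within $O(\sqrt{\Lambda E\Psi})$ of $\sigma\langle\psi^w,h\rangle$. This error is at most $\epsilon\Psi$ when $\Psi\ge\Psi_0$. By \eqref{eq:valid}, $\sigma\langle\psi^{v^*},h\rangle\le2\epsilon\Psi$, so $v^*$ is not marked.

\emph{Part (b).} Let $u=u_j$. By (a), $Z_u\le\epsilon^2\Psi_0$. Suppose that $\Psi\ge\Psi_0$ for some sign $\sigma$. The error $h$ varies by at most $2\epsilon_j$ on a piece of $u_j$. So \eqref{eq:alpha} gives $\sigma h_t\ge57\epsilon_j-\beta_P$ on each $P\in\mathcal G$. Every $w$ that satisfies \eqref{eq:seventh} then has
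\[
\sigma\langle\psi^w,h\rangle\ge\frac{57}{8}\epsilon\Psi-\sum_{P\in\mathcal G}\nu_P\beta_P\ge\frac{57}8\epsilon\Psi-\sqrt{Z_u\Psi}\ge6\epsilon\Psi,
\]
and is marked. This contradicts liveness, so $\Psi<\Psi_0$ for both signs. A critical piece that is in neither set $\mathcal G$ has $|\hat\alpha_P|<60\epsilon_j$ and $|\bar h_P|\ge62\epsilon_j$, and hence $\beta_P\ge\epsilon$. By \eqref{eq:alpha}, such pieces have $\sum\nu_P\le Z_u/\epsilon^2\le\Psi_0$.
\end{proof}

We can now count the mistakes.

\begin{lemma}\label{lem:bad}
W.h.p., for every live step $\tau$, the number $N$ of bad steps up to $\tau$ satisfies
\[
N=\begin{cases}O(\Lambda^2/p+\Lambda nb), & M\le1/q,\\ O(\Lambda^4/p+\Lambda^8\Psi_0), & M>1/q.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $N_c$ be the number of these bad steps in cell $c$ of $v^*$. By Lemma~\ref{lem:critical}(c), the group of a critical piece in $c$ has at most $N_c$ steps up to $\tau$.

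Suppose first that $M\le1/q$. Since $D_t\ge q$, Lemma~\ref{lem:tests}(a) gives $N_c\le\sum_j512\Lambda/(q\epsilon_j^2)=O(\Lambda/(q\epsilon^2))$. For $t\le\tau$ in a critical piece $P$ of $u_j$, it follows that
\[
\frac{\pi^{I_0}(u_j)}{r_{u_j}(t)}\ge\frac1{M\Lambda N_c}\ge\frac{q\epsilon^2}{M\Lambda^3}=\theta .
\]
So $S_t^{I_0}$ contains the next $b$ steps of $P$. Thus, all but the last $b$ steps of $P\cap[1,\tau]$ are covered for $(I_0,u_j)$ by step $\tau$. There are at most $n\Lambda$ critical pieces, and Lemma~\ref{lem:tests}(c) gives the claim.

Now let $M>1/q$. A promotion adds at most $\pi^I(u)$ to the total weight. By Lemma~\ref{lem:inspect}(a), \eqref{eq:average} and Lemma~\ref{lem:tests}(b), the total requested up to $\tau$ is at most
\[
\frac4{\Lambda^5E}\sum_{I\subseteq[1,\tau]}12\Lambda\sum_{t\in I}D_th_t^2=O(1/\Lambda)\le1 .
\]
Hence, no raise is skipped.

Fix $j$. Along a sequence of disjoint intervals that promote $u_j$, its weight at least doubles each time. The weight starts at $1/(M(J+1))$ or more and stays at most two. So at most $\Lambda$ promoting intervals in $[1,\tau]$ are minimal under inclusion. Every promoting interval contains a minimal one, so there are at most $\Lambda^2$ in total. Write $[1,\tau]$ as a disjoint union of at most $\Lambda$ intervals, and keep halving those that promote $u_j$ and are not singletons. This yields at most $2\Lambda^2$ intervals, each of which is a singleton or does not promote $u_j$.

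Let $I$ be one of the latter. By Lemmas~\ref{lem:tests}(c), \ref{lem:split} and~\ref{lem:inspect}(b), the number of its steps in critical pieces of $u_j$ is at most
\[
\frac{2\Lambda}p+2\Lambda\sum_{P\text{ critical}}\sqrt{\nu_P\ell_P}\le\frac{2\Lambda}p+2\Lambda\sqrt{3\Psi_0\cdot128N},
\]
where we used $\sum_P\ell_P\le128\sum_cN_c$. Summing over the intervals and over $j$ gives $N=O(\Lambda^4/p+\Lambda^4\sqrt{\Psi_0N})$, which implies the claim.
\end{proof}

W.h.p., $v^*$ is never marked, so by induction it survives all epochs. Each completed epoch shrinks $V$ by a factor of $6/7$ or better, so there are at most $\Lambda$ epochs. Every mistake is a bad step, and all monitor steps of an epoch, except possibly the last, are live. Lemmas~\ref{lem:queries} and~\ref{lem:bad} therefore show that w.h.p.\ the cost of \Audit{} is
\begin{equation}\label{eq:cost}
\tilde O\Big(qT+\epsilon^{-2}\Big(n+\sqrt{n\min\{M,1/q\}/q}\Big)\Big).
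\end{equation}

For copy $(l,y)$, we have $\epsilon=\gamma_l$ and $1/q=K\gamma_l/\gamma$. Hence, $\min\{M,1/q\}/q\le(\gamma_l/\gamma)^2K\min\{M,K\}$. Substituting \eqref{eq:cost} into Lemma~\ref{lem:reduction} gives
\begin{align*}
\Reg(T)&=\tilde O\Big(\gamma T+\frac K\gamma\Big(n+\sqrt{nK\min\{M,K\}}\Big)\Big)\\
&=\gamma\cdot\tilde O\Big(T+\gamma^{-(2+s+k)}+\min\big\{\sqrt M\gamma^{-(4+s+3k)/2},\ \gamma^{-(2+s/2+2k)}\big\}\Big).
\end{align*}
Let $\varepsilon':=\max\{\varepsilon_0,\min\{\varepsilon_2,\varepsilon_3\}\}$, and choose $\gamma\in(\varepsilon'/4,\varepsilon'/2]$. The bound becomes $\tilde O(T\varepsilon')$. Since $\varepsilon_1\ge\varepsilon_0$, we have $\varepsilon(T,M)=\min\{\varepsilon_1,\varepsilon'\}$. Using \Duel{} when $\varepsilon_1\le\varepsilon'$ and \Audit{} otherwise proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection, $T$ is large, $m$ and $B$ are positive integers to be chosen, and
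\[
\Gamma:=\lceil4\log T\rceil,\qquad n:=m^s,\qquad K:=m^k,\qquad \Delta:=\frac{\min\{L,1\}}{2m},\qquad \rho:=\frac BK .
\]
Let $R:=1$ if $B=1$, and $R:=\lceil\Gamma^3\rho n\rceil$ otherwise. We will choose the parameters so that
\begin{gather}
K\ge\Gamma^4,\qquad KBn\le T\le KBnm^2/\Gamma^4,\label{eq:c1}\\
B=1\ \text{ or }\ 2B\sqrt n\le K,\label{eq:c2}\\
BR\le M_0\ \text{ or }\ (R=1\text{ and }B\le M).\label{eq:c3}
\end{gather}
These conditions imply $\rho\le1/2$ and $R,n\le T$.

\emph{Contexts.} There are $B$ \emph{types}, and each type owns $R$ \emph{blocks} of $s$ dimensions. In the first case of \eqref{eq:c3}, all blocks are disjoint. In the second, they are distinct. In each round, a type is drawn uniformly. Each of its blocks receives an independent uniform point of the grid $\{1/m,\dots,1\}^s$, and all other coordinates are zero. In both cases, every block of another type has a zero coordinate.

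\emph{Rewards.} Let $\bs c=\{1,\dots,k\}$. Divide $[0,1]^k$ into $K$ cubes of side $1/m$, indexed by their centers $y$. Independently for each cube, draw a uniform block $v_y$ among all $BR$ blocks. For each grid point $c$, draw independently $\vartheta_{y,c}$, equal to $\Delta$ or $-\Delta$ with probability $\rho/2$ each, and to zero otherwise. With $\phi(z):=\max\{0,1-2m\|z\|_\infty\}$, set
\[
\mu_a(x):=\frac12+\sum_y\sum_c\vartheta_{y,c}\,\phi(a_{\bs c}-y)\,\phi(x_{v_y}-c).
\]
In each of the two variables, the bumps are $2m$-Lipschitz and their supports have disjoint interiors. So Assumption~\ref{as:lip} holds with $\bs c_a=v_y$ on cube $y$. The noise is standard Gaussian.

Playing an arm in cube $y$ is called a \emph{pull} of $y$. We may give the learner the reward of the center of the cube, from which it can simulate the reward of its own arm by scaling and adding noise. A pull of $y$ is \emph{active} if the type of the round owns $v_y$. Let $U_y$ be the number of pulls of $y$, $U_y'$ the number of active pulls, and $U_{y,c}$ the number of active pulls with $x_{v_y}=c$. We generate rewards from tables drawn in advance. The $i$th pull counted in $U_{y,c}$ returns $1/2+Y_{y,c,i}$, where $Y_{y,c,i}\sim\mathcal N(\vartheta_{y,c},1)$. Inactive pulls return $1/2$ plus independent noise. Put
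\[
N:=\Big\lceil\frac T{KBn}\Big\rceil,\qquad N_0:=\Gamma^3N,\qquad N_1:=\Gamma^2nN,\qquad N_2:=\Gamma BnN .
\]
By \eqref{eq:c1}, $N_0\Delta^2\le1/\Gamma$ and $BnN_0\le2T/\Gamma$.

The first lemma shows that no choice of rounds can concentrate on many grid points in many blocks at once. For a set $S$ of rounds of one type, a block $v$ of that type and a grid point $c$, call $(v,c)$ \emph{crowded} if more than $N_0$ rounds of $S$ have $x_v=c$.

\begin{lemma}\label{lem:crowded}
With probability at least $1-1/\Gamma$ over the contexts, every set $S$ of at most $N_1$ rounds of one type has fewer than $H:=\Gamma n$ crowded pairs.
\end{lemma}

\begin{proof}
Condition on the types. Fix $S$ and a set of $H$ pairs. The number of incidences between the rounds of $S$ and these pairs is a sum of independent Bernoulli variables, one for each round and block. Its mean is at most $N_1H/n=HN_0/\Gamma$. By (C4), it reaches $HN_0$ with probability at most $e^{-HN_0}$. The number of choices is at most $(T+1)^{N_1}(Rn)^H\le e^{\Gamma(N_1+H)}\le e^{HN_0/2}$. A union bound completes the proof.
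\end{proof}

The next lemma shows that the learner cannot direct the pulls of a cube to its active rounds.

\begin{lemma}\label{lem:hidden}
For every $y$, $\Pr(U_y'>N_1,\ U_y\le N_2)=O(1/\Gamma)$.
\end{lemma}

\begin{proof}
If $B=1$, then $N_1\ge N_2$ and the event is empty. Let $B\ge2$. Let $\mathcal E$ be the event that an $(N_1+1)$th active pull of $y$ occurs among its first $N_2$ pulls. It suffices to bound $\Pr(\mathcal E)$.

We define two other laws by changing only the table of $y$. Under $\Pr_1$, the entries $Y_{y,c,i}$ with $i>N_0$ have mean zero. Under $\Pr_0$, all its entries have mean zero. Let $\mathcal F$ be generated by the contexts, the blocks, the tables, the inactive noise and the learner's coins. On $\mathcal F$, the two laws differ only in the first $N_0$ entries of the $n$ rows of this table, and these rows are independent of each other and of the rest. For one row, the second moment of the likelihood ratio is $\mathrm E[e^{N_0\vartheta\vartheta'}]$, where $\vartheta,\vartheta'$ are independent copies of $\vartheta_{y,c}$. Hence, by \eqref{eq:c2},
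\[
1+\chi^2=\big(1+\rho^2(\cosh(N_0\Delta^2)-1)\big)^n\le\exp(n\rho^2/\Gamma^2)\le\exp(1/(4\Gamma^2)).
\]
So $\Pr_0$ and $\Pr_1$ differ by at most $1/\Gamma$ on every event in $\mathcal F$.

Let $\mathcal H$ be the set of $c$ such that $(v_y,c)$ is crowded for the first $N_1$ active pulls of $y$ (all of them, if there are fewer). Let $\Sigma_c:=\sum_{i\le N_0}Y_{y,c,i}$. Under $\Pr_0$, the sequence of contexts, arms and rewards is independent of $v_y$. By Markov's inequality, Lemma~\ref{lem:crowded} and the Gaussian tail bound,
\[
{\Pr}_0(\mathcal E)\le\frac{N_2}{BN_1}=\frac1\Gamma,\qquad
{\Pr}_0\Big(|\mathcal H|>\frac{\Gamma^2n}R\Big)\le\frac2\Gamma,\qquad
{\Pr}_0\big(\max_c|\Delta\Sigma_c|>1\big)\le2ne^{-\Gamma/2}\le\frac1\Gamma .
\]
These three events are in $\mathcal F$, so they also have probability $O(1/\Gamma)$ under $\Pr_1$.

By Bayes' rule, $\Pr_1(\vartheta_{y,c}\ne0\mid\mathcal F)\le2\rho\cosh(\Delta\Sigma_c)$. Let $\mathcal E'$ be the event that $\vartheta_{y,c}\ne0$ for some $c\in\mathcal H$. It follows that
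\[
{\Pr}_1(\mathcal E')\le O(1/\Gamma)+4\rho\Gamma^2n/R=O(1/\Gamma).
\]
Finally, couple $\Pr$ and $\Pr_1$ by using the same contexts, parameters, noise and coins. If $\mathcal E'$ fails in the run under $\Pr_1$, then the first $N_1$ active pulls read the same values in both runs. In that case, $\mathcal E$ occurs in both runs or in neither. Thus, $\Pr(\mathcal E)\le\Pr_1(\mathcal E)+\Pr_1(\mathcal E')=O(1/\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Under \eqref{eq:c1}--\eqref{eq:c3}, every learner has expected regret at least $\Delta T/4$ on this random instance.
\end{lemma}

\begin{proof}
At most $T/N_2\le K/\Gamma$ cubes have $U_y>N_2$. If $U_y'\le N_1$, then at most $n/\Gamma$ grid points have $U_{y,c}>N_0$. By Lemma~\ref{lem:hidden}, the average of $\Pr(U_{y,c}>N_0)$ over $(y,c)$ is therefore $O(1/\Gamma)$.

The event $\{U_{y,c}>N_0\}$ does not depend on the entries $Y_{y,c,i}$ with $i>N_0$. By Pinsker's inequality for the first $N_0$ entries,
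\[
\eta_{y,c}:=\Pr(U_{y,c}>N_0\mid\vartheta_{y,c}=\Delta)\le\Pr(U_{y,c}>N_0\mid\vartheta_{y,c}=0)+\Delta\sqrt{N_0}\le2\Pr(U_{y,c}>N_0)+\Gamma^{-1/2}.
\]
So the average of $\eta_{y,c}$ is $O(\Gamma^{-1/2})$.

Call a cube \emph{good} in a round if its center has mean $1/2+\Delta$. The number of rounds with $x_{v_y}=c$ is binomial with mean $T/(Bn)\ge1$, and is independent of $\vartheta_{y,c}$. Its second moment is at most $2(T/(Bn))^2$. By the Cauchy--Schwarz and Jensen inequalities, the expected number of pulls of good cubes is at most
\[
\sum_{y,c}\frac\rho2\Big(N_0+\frac T{Bn}\sqrt{2\eta_{y,c}}\Big)\le\frac{BnN_0}2+O(T\Gamma^{-1/4})\le\frac T{12}.
\]
Given the context, the cubes are good independently, each with probability $\rho/(2B)=1/(2K)$. Hence, each round has a good cube with probability at least $1-e^{-1/2}>1/3$. If there is a good cube and the learner pulls one that is not good, it loses at least $\Delta$. The expected regret is at least $\Delta(T/3-T/12)$.
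\end{proof}

By averaging, the bound of Lemma~\ref{lem:lower} holds for some fixed reward function, and also for some fixed context sequence. It remains to choose $m$ and $B$. Define
\[
B^*(z):=\min\big\{M_0,\sqrt{M_0z^{k-s}},z^{k-s/2}\big\},\qquad \Phi(z):=z^{2+s+k}\max\{1,B^*(z)\}.
\]
The function $\Phi$ is built by taking maxima and minima of monomials with exponents between $4$ and $2+s+2k$. The solution of $\Phi(z)=T$ is $z=1/\varepsilon(T,M_0)\ge T^{1/(2+s+2k)}$. For this $z$, take
\[
m=\lceil\Gamma^2z\rceil,\qquad B=\max\{1,\lfloor B^*(m)/\Gamma^2\rfloor\}.
\]
Then $K\ge\Gamma^4$ for large $T$, and
\[
KBnm^2\ge\frac{\Phi(m)}{2\Gamma^2}\ge\frac{\Gamma^8T}{2\Gamma^2}\ge\Gamma^4T,\qquad
KBn\le\frac{\Phi(m)}{m^2}\le\frac{(2\Gamma^2)^{2+s+2k}\,T}{z^2}\le T .
\]
This is \eqref{eq:c1}. Conditions \eqref{eq:c2} and \eqref{eq:c3} are immediate if $B=1$. If $B\ge2$, then $B\sqrt n\le K/\Gamma^2$ and
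\[
BR\le B+\Gamma^3B^2n/K\le M_0/\Gamma^2+M_0/\Gamma\le M_0 .
\]
Lemma~\ref{lem:lower} now gives the first bound of the theorem.

For the second bound, take $z=(T/M)^{1/(2+s+k)}$, $m=\lceil\Gamma^2z\rceil$ and $B=\max\{1,\lfloor M/\Gamma^3\rfloor\}$. The condition on $T$ says that $M\le z^{k-s}$. Hence, $Mn\le K$, which gives $R=1$, \eqref{eq:c2} and \eqref{eq:c3}. It also gives $z\ge T^{1/(2+2k)}$. So for large $T$, we have $K\ge\Gamma^4$, $KBnm^2\ge\Gamma^8T/(2\Gamma^3)\ge\Gamma^4T$ and $KBn\le(2\Gamma^2)^{s+k}T/z^2\le T$. Lemma~\ref{lem:lower} applies again, which proves Theorem~\ref{thm:lower}.

\section{Illustrative Results}\label{sec:examples}

Table~\ref{table:examples} evaluates Corollary~\ref{cor} for three small values of $(s,k)$. The entries are consequences of the theorems, not simulations.

\begin{table}[ht]
\caption{Leading terms of the regret, with logarithmic factors omitted.}
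\label{table:examples}
\centering
\begin{tabular}{llll}
\toprule
$(s,k)$ & CMAB-RL \cite{turgay} & Exp4 on a cover & Minimax regret, attained by CMAB-RA\\
\midrule
$(1,1)$ & $d_x\sqrt{d_a}\,T^{4/5}$ & $T^{4/5}$ & $\min\{d_x^{1/8}T^{3/4},\ T^{7/9}\}$\\
$(1,2)$ & $d_xd_a\,T^{5/6}$ & $T^{6/7}$ & $\min\{d_x^{1/5}T^{4/5},\ d_x^{1/11}T^{9/11},\ T^{11/13}\}$\\
$(2,1)$ & $d_x^2\sqrt{d_a}\,T^{6/7}$ & $T^{5/6}$ & $T^{4/5}$\\
\bottomrule
\end{tabular}
\end{table}

The first row has the sparsity used in both experiments of \cite{turgay}. There, the minimax regret grows as $d_x^{1/8}$ until $d_x=T^{2/9}$, after which further irrelevant dimensions cost only logarithmic factors. The second row has three regimes, with transitions at $d_x=T^{1/6}$ and $d_x=T^{4/13}$. In the third row, the learner does as well, up to logarithmic factors, as if it knew the relevant dimensions of every arm.

\section{Conclusion}\label{sec:conclusion}

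We studied Lipschitz CMAB with a continuum of arms and arm-dependent relevance. The optimal regret exponent is $1-1/(2+D)$, where $D=s+k$ when $d_x$ is fixed and $D=\max\{s+k,s/2+2k\}$ when $d_x$ is a large power of $T$. The first value settles the question in \cite{turgay}, and the second shows when relevance can be learned at only logarithmic cost. Two questions remain open. For $2\le s<2k$ and intermediate $d_x$, our bounds can differ, because one involves $\binom{d_x}{s}$ and the other $\lfloor d_x/s\rfloor$. Also, the proof of Theorem~\ref{thm:main} uses a fixed context sequence and independent noise, and we do not know the high-dimensional rate without these conditions.

\appendix[Concentration Inequalities]

The following facts are standard.

\begin{enumerate}
\item[(C1)] Let $\xi_t$ be conditionally $1$-sub-Gaussian. For a fixed vector $z$, we have $|\langle z,\xi\rangle|\le\sqrt\Lambda\|z\|$ with probability at least $1-2e^{-\Lambda/2}$. Suppose that steps and signs are selected predictably. Then, for each $i$, the signed sum of the first $i$ selected variables is at most $\sqrt{\Lambda i}$ in absolute value, with the same probability. Both statements follow from the Chernoff bound.

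\item[(C2)] Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. With probability at least $1-2e^{-\Lambda}$, for all $\tau$,
\[
\sum_{t\le\tau}X_t\le2\sum_{t\le\tau}m_t+\Lambda,\qquad \sum_{t\le\tau}m_t\le2\sum_{t\le\tau}X_t+2\Lambda .
\]
This is Ville's inequality for the supermartingales $\exp\sum(X_t-2m_t)$ and $\exp\sum(m_t/2-X_t)$.

\item[(C3)] A median of $\Lambda$ i.i.d.\ variables is within two standard deviations of their mean with probability at least $1-e^{-\Lambda/8}$. This follows from the inequalities of Chebyshev and Hoeffding.

\item[(C4)] If $X$ is a sum of independent Bernoulli variables and $x>\mathrm E X$, then $\Pr(X\ge x)\le(e\,\mathrm EX/x)^x$.
\end{enumerate}

\end{document}
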